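\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Ex-Post Envy-Free and Pareto Optimal Cake Cutting\\ with an Incentive Ratio Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dividing a cake among $n$ strategic agents with additive valuations and equal entitlements.
The Maximum Nash Welfare (MNW) mechanism is envy-free and Pareto optimal, and Bei, Tao, Wu and Yang proved that its \emph{incentive ratio}, the largest factor an agent can gain by misreporting, is $2$ even without free disposal.

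We show that randomization beats this factor while keeping both properties in every outcome.
For every $\alpha\in(0,1)$, we give a randomized mechanism whose output is always a complete, envy-free and Pareto optimal allocation in which each agent has at least $\alpha$ times her MNW utility.
Its incentive ratio, measured in expected utility, is at most $2-\epsilon$, where $\epsilon>0$ depends only on $\alpha$.
The result also holds for homogeneous divisible items.
The constant $\epsilon$ is very small, and we make no claim of computational efficiency.

Finally, we show that no randomized mechanism with envy-free and Pareto optimal outcomes has an incentive ratio below $3/2$.
\end{abstract}

\section{Introduction}

In \emph{cake cutting}, a heterogeneous divisible resource is shared among agents who value its parts differently.
Two standard requirements are \emph{envy-freeness}, under which nobody prefers another agent's bundle to her own, and \emph{Pareto optimality}, under which nobody can be made better off at no cost to the others.
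The Maximum Nash Welfare (MNW) mechanism, which maximizes the product of the utilities, meets both \cite{Wel85,SS19}.

Agents may, however, lie about their valuations.
The \emph{incentive ratio} \cite{CDZ11} measures the reward for doing so: it is the worst-case factor, over all numbers of agents and all valuations, by which one agent can raise her utility with a false report.
The MNW mechanism has an incentive ratio of $2$ for homogeneous divisible items \cite{CDZZ12,BTWY23}.
The main theorem of Bei, Tao, Wu and Yang \cite{BTWY23} is that its ratio is also exactly $2$ in cake cutting with piecewise constant valuations, even if the whole cake must be allocated.

For general piecewise constant valuations and arbitrarily many agents, the envy-free or MNW-based mechanisms we know with a smaller ratio give up Pareto optimality.
Randomly assigning the pieces of a partition that all agents consider equal is envy-free and truthful in expectation \cite{MT10,CLPP13}, but it forgoes all gains from trade.
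The Partial Allocation mechanism \cite{CGG13} and its randomized interpolations with MNW \cite{BTWY23} throw valuable resources away.
This leads to the question studied here: \emph{Is a factor of $2$ unavoidable when every outcome must be envy-free and Pareto optimal?}

\subsection{Our Results}

We show that, for randomized mechanisms, it is not.
Our main result (Theorem~\ref{thm:main}) is a randomized mechanism that always returns a complete, envy-free and Pareto optimal allocation and has an incentive ratio of at most $2-\epsilon$, for a constant $\epsilon>0$ independent of the number of agents.
For any prescribed $\alpha<1$, every outcome can also be made to give each agent at least $\alpha$ times her MNW utility, with $\epsilon$ depending on $\alpha$.
The result extends to homogeneous divisible items, and to arbitrary integrable densities if bundles may be measurable sets (Corollary~\ref{cor:ext}).
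In the other direction, no mechanism with such outcomes has a ratio below $3/2$ (Theorem~\ref{thm:lower}).

Three limitations should be kept in mind.
First, the ratio compares expected utilities, as in \cite{BTWY23}, and Pareto optimality holds for each outcome, not necessarily for the lottery.
Second, $\epsilon$ is tiny, so the improvement over MNW shows only for very many agents.
Third, the mechanism is defined through a fixed point and an existence test, and we do not give a polynomial-time implementation.

\paragraph{Techniques}
The factor $2$ arises as follows (compare the examples in \cite{BTWY23,HTYZ25}).
Agent $1$ has value $1$ for a private piece $P$ and value $n-1$ for a homogeneous piece $Q$, and the other agents value only $Q$.
Every MNW allocation gives her just $P$.
If she reports that $P$ is almost worthless, she keeps $P$ and also receives nearly a $1/n$ fraction of $Q$, for a utility close to $2-1/n$.
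In particular, our theorem cannot hold with $\alpha=1$.

Our first step is to give a larger budget to an agent whose bundle is worth little to the others.
This rewards agent $1$ for being honest and creates no envy.
It does not suffice, because if everybody has a private piece, then the bonuses cancel out.
A liar can then pretend to like all the other private pieces, remove all the bonuses, and double her utility again.

Our second step is to pay such a liar in the pieces she pretends to like.
The mechanism recognizes suspicious reports and slightly lowers the budgets of a few owners of these pieces, whom we call \emph{donors}.
Two difficulties arise.
Donors are poorer than everybody else and might become envious.
We show that diverting the liar restores a small part of the other agents' bonuses, and that this raises prices enough to prevent envy.
Moreover, the liar might really like the donors' pieces.
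We therefore draw the donors from a random set of agents whose bonus is negligible under every report, so that their pieces are cheap for her under honest reporting too.

\subsection{Related Work}

The closest work is \cite{BTWY23}, whose model we use.
That paper also gives an envy-free mechanism with ratio $4/3$ for two agents, without a Pareto optimality guarantee.
Incentive ratios were first studied for Fisher markets \cite{CDZ11,CDZZ12}, where the bound of $2$ extends to weak gross substitutes \cite{CDT22}.
Huang, Tao, Yang and Zhou \cite{HTYZ25} extend the analysis of MNW to coalitions.
Tao and Yang \cite{TY23} study incentive ratios for indivisible items.
In approval-based budget division, Aziz, Lederer and Vollen \cite{ALV26} prove a lower bound of $2$ for several classes of rules.

Exact truthfulness is incompatible with proportionality for deterministic cake cutting mechanisms \cite{BST23}, although it is attainable for piecewise uniform valuations \cite{CLPP13}.
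The goal of reducing manipulation while retaining envy-freeness and Pareto optimality already appears in \cite{ZDOS10}.

We describe allocations by scaled bids and compare first and second prices.
This viewpoint comes from the Eisenberg--Gale program \cite{EG59} and from the pacing equilibria of Conitzer, Kroer, Sodomka and Stier-Moses \cite{CKSS22}.
Lemma~\ref{lem:compare} is a quantitative form of the usual gross substitutes argument, as used in \cite{CDT22,HTYZ25}.
Slightly unequal random budgets were used by Budish \cite{Bud11} for a different purpose.

\section{Preliminaries}

The cake is $[0,1]$ and the set of agents is $N=[n]$, with $n\ge2$.
Agent $i$ has a piecewise constant density $f_i:[0,1]\to\R_{\ge0}$ with a positive integral.
For a function $h$ and a set $X$, we write $h(X)=\int_X h$, and the value of $X$ to agent $i$ is $v_i(X)=f_i(X)$.
Sets of measure zero are ignored throughout.

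An allocation $A=(A_1,\ldots,A_n)$ consists of disjoint finite unions of intervals, and it is \emph{complete} if they cover the cake.
For $Y\subseteq N$, let $A_Y=\bigcup_{j\in Y}A_j$.
The allocation is \emph{envy-free} if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$, and \emph{proportional} if $v_i(A_i)\ge v_i([0,1])/n$ for all $i$.
It is \emph{Pareto optimal} if no allocation is weakly better for all agents and strictly better for one.

A randomized mechanism $\mathcal M$ maps each reported profile $f=(f_1,\ldots,f_n)$ to a random allocation.
It has a property \emph{ex post} if every allocation it may return has that property with respect to the reported profile.

\begin{definition}[Incentive Ratio]
The incentive ratio of $\mathcal M$ is the supremum of
\[
\frac{\E[v_i(\mathcal M_i(f_i',f_{-i}))]}{\E[v_i(\mathcal M_i(f))]}
\]
over all $n$, profiles $f$, agents $i$ and misreports $f_i'$.
\end{definition}

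\subsection{Maximum Nash Welfare and Priced Allocations}

An MNW allocation $A^*$ maximizes $\prod_i v_i(A_i^*)$, and all MNW allocations give the same utilities.
An allocation $A$ is \emph{$\alpha$-MNW} if $v_i(A_i)\ge\alpha v_i(A_i^*)$ for all $i$.

\begin{definition}
A \emph{priced allocation} of a profile is a pair $(\lambda,A)$ of \emph{multipliers} $\lambda\in\R^n_{>0}$ and a complete allocation $A$ such that $b_j\ge q_j$ on $A_j$ for every $j$.
Here $b_j=\lambda_jf_j$ is the \emph{bid} of agent $j$, and $q_j=\max_{k\ne j}b_k$.
The \emph{budget}, \emph{cost} and \emph{surplus} of agent $j$ are
\[
w_j=b_j(A_j),\qquad r_j=q_j(A_j),\qquad s_j=w_j-r_j=\int_0^1\max\{b_j-q_j,0\}.
\]
\end{definition}

A priced allocation maximizes $\sum_j\lambda_jv_j(A_j)$, so it is Pareto optimal.
The surplus depends only on $\lambda$, and does so continuously.
The cost bounds what the others think of a bundle:
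\begin{equation}\label{eq:envy}
b_k(A_j)\le r_j\qquad\text{for all }k\ne j.
\end{equation}

\begin{theorem}[\cite{EG59}]\label{thm:EG}
For every profile and every $w\in\R^n_{>0}$, some complete allocation $A$ maximizes $\sum_jw_j\log v_j(A_j)$.
With $\lambda_j=w_j/v_j(A_j)$, the pair $(\lambda,A)$ is a priced allocation with budgets $w$.
\end{theorem}

The next lemma is our main tool.
Primed symbols refer to $(\lambda',A')$.

\begin{lemma}\label{lem:compare}
Let $(\lambda,A)$ and $(\lambda',A')$ be priced allocations of two profiles that agree outside a set $E\subsetneq N$, and let $\tau_j=\lambda_j'/\lambda_j$ for $j\notin E$.
\begin{enumerate}
\item[(a)] For $t>0$ and $J=\{j\notin E:\tau_j\le t\}$,
\[
\sum_{j\in J}\Bigl(\frac{w_j'}{\tau_j}-w_j+b_j(A_j\cap A_E')\Bigr)\le\sum_{e\in E}q_e(A_e\setminus A_E').
\]
\item[(b)] If $w_j'\ge\rho w_j$ and $w_j\ge w_0>0$ for all $j\notin E$, then $\tau_j\ge\rho/(1+R/w_0)$ for all $j\notin E$, where $R=\sum_{e\in E}r_e$.
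\item[(c)] If $j\notin E$, $Y\subseteq N\setminus(E\cup\{j\})$ and $\tau_l\le c\tau_j$ for all $l\in Y$, where $c>0$, then $b_j(A_j\cap A_Y')\le cr_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $j\in J$.
A point of $A_j'$ at which $b_j>0$ cannot lie in $A_l$ for $l\notin E\cup J$, since $b_l\ge b_j$ and $\tau_l>\tau_j$ would give $b_l'>b_j'$ there.
Moreover, $b_j\le b_l$ on $A_l$ for $l\in J$, and $b_j\le q_e$ on $A_e$ for $e\in E$.
The sets $A_j'$ with $j\in J$ are disjoint and avoid $A_E'$.
Hence
\[
\sum_{j\in J}\frac{w_j'}{\tau_j}=\sum_{j\in J}b_j(A_j')\le\sum_{l\in J}b_l(A_l\setminus A_E')+\sum_{e\in E}q_e(A_e\setminus A_E'),
\]
which rearranges to (a).

(b) Let $t=\min_{j\notin E}\tau_j$, and assume $t<\rho$, as otherwise we are done.
Then $J\ne\emptyset$, and each summand on the left of (a) is at least $w_0(\rho/t-1)>0$.
Thus $w_0(\rho/t-1)\le R$.

(c) On $A_l'$ with $l\in Y$ we have $\tau_jb_j\le\tau_lb_l$, and so $b_j\le cq_j$.
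\end{proof}

For two priced allocations of the same profile, applying (b) with $E=\emptyset$ in both directions gives
\begin{equation}\label{eq:same}
\min_k\frac{w_k'}{w_k}\le\frac{\lambda_j'}{\lambda_j}\le\max_k\frac{w_k'}{w_k}\qquad\text{for all }j.
\end{equation}
In particular, the budgets determine the multipliers, and the map $w\mapsto\lambda$ is continuous.

\section{The Surplus Bonus Mechanism}

In this section, we state the main theorem and define the mechanism that achieves it.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$, there exist $\epsilon>0$ and a randomized cake cutting mechanism, for any number of agents with piecewise constant densities, that is ex post complete, envy-free, Pareto optimal and $\alpha$-MNW, and whose incentive ratio is at most $2-\epsilon$.
\end{theorem}

Fix $\alpha$ and let
\[
M=\min\{1.1,\alpha^{-1/2}\},\qquad a=\frac{M-1}{M^2},\qquad g(s)=1+a\min\{s,M\}^2\quad(s\ge0).
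\]
The function $g$ is nondecreasing, with $g(0)=1$, $g(M)=M$ and slope at most $2aM<1/5$.
In particular, $g(s)-s$ is decreasing.
Let $d\le\min\{0.01,1-\sqrt\alpha\}$ be the reciprocal of a large integer, and set
\[
K=d^{-3},\qquad\eta=d^6,\qquad\delta=d^{13}.
\]
We write $O(x)$ for a quantity whose absolute value is at most $x$ times a constant depending only on $M$.
These constants never depend on $d$, $n$ or the densities.
We require finitely many times that $d$ be small enough in terms of $M$, and we will obtain $\epsilon=\delta/3$.

\begin{definition}
A priced allocation is \emph{regular} if $1-d\le w_j\le g(s_j)$ for all $j$.
\end{definition}

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item[(a)] In a regular priced allocation, $w_j\le M$, $r_j\le1$ and $ar_j\le M-w_j$ for all $j$.
\item[(b)] Let $(\lambda,A)$ and $(\lambda',A')$ be regular priced allocations of profiles that agree outside $\{i\}$.
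For every $j\ne i$, we have $1/3\le\lambda_j'/\lambda_j\le3$ and $b_j(A_j\setminus(A_j'\cup A_i'))\le9r_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $s_j\le w_j\le g(s_j)\le M$ and $r_j\le g(s_j)-s_j\le1$.
Also, $M-w_j\ge a(M^2-s_j^2)\ge a(M-s_j)\ge ar_j$.
For (b), apply Lemma~\ref{lem:compare}(b) in both directions with $E=\{i\}$, $\rho=(1-d)/M$, $w_0=1-d$ and $R\le1$.
Then apply Lemma~\ref{lem:compare}(c) with $c=9$.
\end{proof}

\subsection{Certificates}

We now formalize what makes a report suspicious.
Informally, under some other density of agent $i$, she and many other agents would hold nearly uncontested bundles, while her actual report removes the surplus of those agents.

\begin{definition}\label{def:cert}
A \emph{certificate} for agent $i$ in profile $f$ consists of
\begin{itemize}
\item a regular priced allocation $(\nu,C)$ of some profile that agrees with $f$ outside $\{i\}$, whose quantities are denoted by $\hat b_j,\hat q_j,\hat w_j,\hat r_j$,
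\item a regular priced allocation $(\mu,B)$ of $f$, whose quantities are denoted by $\tilde q_j,\tilde r_j,\tilde s_j$, and
\item a set $G\subseteq N\setminus\{i\}$ of $40K$ agents, called \emph{candidates},
\end{itemize}
such that
\begin{enumerate}
\item[(C1)] $\hat r_i\le\eta$, and $\hat b_j(C_j\cap B_i)\le\hat r_j+\eta$ for all $j\ne i$;
\item[(C2)] $\hat w_k\ge M-\eta$, $\tilde s_k\le\eta$ and $|M\mu_k/\nu_k-1|\le\eta$ for all $k\in G$.
\end{enumerate}
The \emph{level} of the certificate is $\mu_i$.
\end{definition}

Whenever we discuss a certificate in $f$, the symbols $f_i$ and $v_i$ refer to $f$, not to the hypothetical profile.

\begin{lemma}\label{lem:cert}
Given a certificate for agent $i$, let $P_j=C_j\cap B_j$.
\begin{enumerate}
\item[(a)] For every $j\ne i$, we have $\hat b_j(C_j\setminus P_j)\le10\hat r_j+\eta$ and $\mu_iv_i(P_j)\le1$.
\item[(b)] For every $k\in G$, we have $\hat r_k=O(\eta)$, and $\mu_iv_i(X)\ge\hat b_k(X)/M-O(\eta)$ for all $X\subseteq C_k$.
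\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) follows from (C1) and Lemma~\ref{lem:regular}(b).
The second holds because $\mu_iv_i(B_j)\le\tilde r_j\le1$ by \eqref{eq:envy}.

For (b), Lemma~\ref{lem:regular}(a) and (C2) give $\hat r_k\le\eta/a$.
By (a), it then suffices to treat $X\subseteq P_k$.
Lemma~\ref{lem:regular}(b) gives $\tilde q_k\le\mu_if_i+3\hat q_k$.
Since $X\subseteq B_k\cap C_k$,
\[
\mu_iv_i(X)\ge\tilde q_k(X)-3\hat r_k\ge\mu_kv_k(X)-\tilde s_k-3\hat r_k,
\]
and (C2) completes the proof.
\end{proof}

Several agents may have certificates at once.
The following lemma, proved in Appendix~\ref{app:conflict}, will keep them from interfering with each other.

\begin{lemma}\label{lem:conflict}
There is a constant $c_0>0$, depending only on $M$, with the following property.
Consider a certificate for agent $i$ in $f$.
If an agent $j\ne i$ is a candidate in some certificate for an agent $i'\ne i$ in $f$, then $\hat w_j\le M-c_0$ in the certificate for $i$.
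\end{lemma}

\subsection{The Mechanism}

Given a reported profile, the \emph{Surplus Bonus (SB) mechanism} proceeds in four steps.
\begin{enumerate}
\item For each agent who has a certificate, select one whose level is at most $1+d/2$ times the infimum of the levels of her certificates.
\item \emph{Mark} each agent independently with probability $1/20$.
\item Call a selected certificate \emph{active} if at least $K$ of its candidates are marked. In that case, its $K$ marked candidates with the smallest indices are its \emph{donors}.
\item Return the allocation $A$ of a priced allocation $(\lambda,A)$ satisfying
\begin{equation}\label{eq:rule}
w_j=\begin{cases}
1-d,&\text{if $j$ is a donor of some active certificate},\\
g(\min\{s_j,d\}),&\text{if $j$ is marked and is not a donor},\\
g(s_j),&\text{if $j$ is unmarked}.
\end{cases}
\end{equation}
\end{enumerate}
The choice in Step~1 is any fixed function of the profile, and the choice in Step~4 is any fixed function of the profile and the marks.

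The mechanism is well defined.
Comparing $(\mu,B)$ with an MNW allocation through \eqref{eq:same} shows that the infimum in Step~1 is positive.
For Step~4, map $w\in[1-d,M]^n$ to its multipliers, then to their surpluses, and then to the right-hand side of \eqref{eq:rule}.
This is a continuous map from $[1-d,M]^n$ to itself, so Brouwer's theorem provides a fixed point.
We call $(\lambda,A)$ the \emph{outcome}.
Every outcome is regular.

\section{Fairness and Efficiency Guarantees of the SB Mechanism}

In this section, we prove the ex-post part of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:fair}
Every allocation returned by the SB mechanism is complete, Pareto optimal, $\alpha$-MNW and envy-free.
\end{lemma}

The only delicate point is the envy of the donors.
We first describe the effect of an active certificate: the multiplier of its owner falls, the multipliers of the bystanders stay above $\nu_j/M$ by a margin of order $d^2$, and the donors lose only $O(d^3)$.

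\begin{lemma}\label{lem:active}
Let $(\lambda,A)$ be an outcome in which the selected certificate of agent $i$ is active.
Let $S$ be its set of donors and $E=S\cup\{i\}$.
\begin{enumerate}
\item[(a)] $\lambda_i\le(1-d+O(d^3))\mu_i$.
\item[(b)] There is $\rho=(1+ad^2)/M+O(d^3)$ such that $\lambda_j\ge\rho\nu_j$ for all $j\notin E$.
\item[(c)] For every $k\in S$, we have $\hat b_k(A_k)=M+O(d^3)$ and $\hat b_k(C_k\setminus A_k)=O(d^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (C1) and Lemma~\ref{lem:cert}(b),
\begin{equation}\label{eq:R}
\sum_{e\in E}\hat r_e=O(K\eta)=O(d^3).
\end{equation}

(a) Since $b_i(A_i)\le M$, some $k\in S$ has $b_i(C_k\cap A_i)\le M/K$.
Also, $b_i(C_k\cap A_k)\le w_k=1-d$.
On $A_l$ with $l\notin\{i,k\}$, we have $b_i\le b_l\le3\hat q_k$ by Lemma~\ref{lem:regular}(b).
Therefore
\[
\lambda_iv_i(C_k)\le1-d+M/K+3\hat r_k=1-d+O(d^3).
\]
On the other hand, $\mu_iv_i(C_k)\ge1-O(\eta)$ by Lemma~\ref{lem:cert}(b) and (C2).

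(b) Let $\rho_1=(1+ad^2)/M$ and consider $j\notin E$.
If $j$ is a donor, then she is a candidate for an agent other than $i$.
Lemma~\ref{lem:conflict} gives $\hat w_j\le M-c_0$, so $w_j=1-d\ge\rho_1\hat w_j$ for small $d$.
If $j$ is not a donor and $\hat w_j\le1/\rho_1$, then $w_j\ge1\ge\rho_1\hat w_j$.
Call the remaining agents outside $E$ \emph{critical}.
A critical agent has $w_j\ge1\ge\hat w_j/M$.
Thus $w_j\ge\hat w_j/M$ for all $j\notin E$.
Applying Lemma~\ref{lem:compare}(b) to $(\nu,C)$ and $(\lambda,A)$, with \eqref{eq:R}, gives
\begin{equation}\label{eq:first}
\lambda_j\ge(1-O(d^3))\nu_j/M\qquad\text{for all }j\notin E.
\end{equation}

Now let $j$ be critical.
Then $\hat w_j>1/\rho_1=M-O(d^2)$, so $\hat r_j=O(d^2)$ by Lemma~\ref{lem:regular}(a).
By \eqref{eq:first} and Lemma~\ref{lem:cert}(a), $b_j(P_j)\ge1-O(d^2)$.
Since $q_j\le b_i+3\hat q_j$, part (a) and Lemma~\ref{lem:cert}(a) give $q_j(P_j)\le1-d+O(d^2)$.
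Hence $s_j\ge b_j(P_j)-q_j(P_j)\ge d-O(d^2)$.
As $j$ is not a donor,
\[
w_j\ge g(\min\{s_j,d\})\ge1+ad^2-O(d^3).
\]
Because $\hat w_j\le M$, we now have $w_j\ge(\rho_1-O(d^3))\hat w_j$ for all $j\notin E$.
A second application of Lemma~\ref{lem:compare}(b) proves (b).

(c) We first show that $\hat b_k(A_k)\ge M-O(d^3)$.
If $\lambda_k/\mu_k\le\lambda_i/\mu_i$, this follows from $\hat b_k(A_k)=(1-d)\nu_k/\lambda_k$, part (a) and (C2).
Otherwise, since $\mu_kf_k\ge\mu_if_i$ on $P_k$, we have $b_k>b_i$ at each point of $P_k$ where $f_k>0$.
Then $\hat b_k(P_k\cap A_i)=0$, and Lemmas~\ref{lem:regular}(b) and~\ref{lem:cert} give $\hat b_k(A_k)\ge\hat b_k(P_k)-9\hat r_k\ge M-O(\eta)$.

It follows that $\lambda_k/\nu_k=(1-d)/\hat b_k(A_k)<\rho$.
On $C_l$ with $l\notin E$, we thus have $b_l\ge\rho\hat b_l\ge\rho\hat b_k>b_k$ wherever $f_k>0$, and so $\hat b_k(A_k\cap C_l)=0$.
By \eqref{eq:envy} and \eqref{eq:R},
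\begin{equation}\label{eq:others}
\hat b_k(C_{E\setminus\{k\}})=O(d^3).
\end{equation}
Consequently, $\hat b_k(A_k\setminus C_k)=O(d^3)$.
Together with $\hat b_k(C_k)\le M$ and the lower bound on $\hat b_k(A_k)$, this gives both statements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fair}]
The outcome $(\lambda,A)$ is a priced allocation, so $A$ is complete and Pareto optimal.
Let $(\lambda^*,A^*)$ be the priced allocation of Theorem~\ref{thm:EG} with all budgets equal to $1$, so that $A^*$ is MNW.
By \eqref{eq:same},
\begin{equation}\label{eq:mnw}
(1-d)\lambda_j^*\le\lambda_j\le M\lambda_j^*.
\end{equation}
Thus $v_j(A_j)=w_j/\lambda_j\ge\frac{1-d}{M}v_j(A_j^*)\ge\alpha v_j(A_j^*)$.

If $k$ is not a donor, then $b_k(A_j)\le r_j\le1\le w_k$ for all $j\ne k$, so she envies nobody.
Now let $k$ be a donor of the certificate of agent $i$, and use the notation of Lemma~\ref{lem:active}.
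Fix $j\ne k$ and let $D=A_j\setminus C_E$.
By Lemma~\ref{lem:active}(c) and \eqref{eq:others}, $\hat b_k(A_j\setminus D)=O(d^3)$.
Define
\[
\Delta=\rho-\frac{\lambda_k}{\nu_k}=\rho-\frac{1-d}{\hat b_k(A_k)}=\frac dM+O(d^2)>0.
\]

We bound $\hat b_k(D)$ in two ways.
On $D\cap C_l$, where $l\notin E$, we have $\rho\hat b_k\le\rho\hat b_l\le b_l\le b_j$.
Hence
\begin{equation}\label{eq:b1}
\rho\hat b_k(D)\le w_j\le g(s_j).
\end{equation}
If $l\ne j$, the same chain gives $\rho\hat b_k\le b_l\le q_j$ on $D\cap C_l$.
On $D\cap C_j$, we use $\rho\hat b_k=b_k+\Delta\hat b_k\le q_j+\Delta\hat b_k$ instead.
Since $\hat b_k(C_j)\le\hat r_j\le1$,
\begin{equation}\label{eq:b2}
\rho\hat b_k(D)\le r_j+\Delta\le g(s_j)-s_j+\Delta.
\end{equation}
Using \eqref{eq:b1} when $s_j\le\Delta$ and \eqref{eq:b2} when $s_j>\Delta$, we obtain $\rho\hat b_k(D)\le g(\Delta)$.
Therefore
\[
\hat b_k(A_j)\le\frac{1+a\Delta^2}{\rho}+O(d^3)=M-aM(1-M^{-2})d^2+O(d^3).
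\]
Since $M>1$, for small $d$ this is less than $\hat b_k(A_k)=M+O(d^3)$.
As $\hat b_k=\nu_kf_k$, agent $k$ does not envy agent $j$.
\end{proof}

\section{Incentive Guarantees of the SB Mechanism}

In this section, we bound the incentive ratio.
The argument is the same for every agent, so we write it for agent $1$.
Let $f$ be the true profile and $f'=(f_1',f_{-1})$ the manipulated one; $v_1$ now denotes her true valuation.

Fix the marks of agents $2,\ldots,n$.
Let $(\lambda,A)$ be the outcome on $f$ when agent $1$ is \emph{unmarked}.
Let $(\lambda',A')$ be the outcome on $f'$ for \emph{either} value of her mark.
Define
\[
T=w_1-\frac{r_1}{16}\qquad\text{and}\qquad V=b_1(A_1')=\lambda_1v_1(A_1').
\]

\begin{lemma}\label{lem:truth}
Conditioned on the marks of the other agents, the expected utility of agent $1$ under truthful reporting is at least $T/\lambda_1$.
\end{lemma}

\begin{proof}
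Let $(\lambda^\circ,A^\circ)$ be the outcome on $f$ when she is marked.
By \eqref{eq:same}, Lemma~\ref{lem:compare}(c) applies with $E=\emptyset$, $j=1$, $Y=N\setminus\{1\}$ and $c=5/4\ge(M/(1-d))^2$.
Thus $b_1(A_1^\circ)\ge w_1-5r_1/4$.
She is marked with probability $1/20$, and otherwise she receives $A_1$, with $b_1(A_1)=w_1$.
\end{proof}

The next lemma shows that a manipulation never yields more than $2T$, and that a manipulation that comes close supplies a certificate against itself.

\begin{lemma}\label{lem:gap}
We have $V\le2T$.
If $V\ge2T-\delta$, then agent $1$ has a certificate of level $\lambda_1'$ in $f'$.
\end{lemma}

\begin{proof}
Let $t=1+10\delta$.
An unmarked agent $j\ne1$ has $w_j'\ge1$ and $w_j\le M$.
A marked agent $j\ne1$ has $w_j'\ge1-d$ and $w_j\le1+ad^2$.
Hence, for small $d$,
\begin{equation}\label{eq:budgets}
Mw_j'\ge w_j\ \text{ for all }j\ne1,\qquad Mw_j'\ge tw_j\ \text{ for all marked }j\ne1.
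\end{equation}
For $j\ne1$, let $t_j=M\lambda_j'/\lambda_j$ and $z_j=b_j(A_j\cap A_1')$.
All sums below range over agents $j\ne1$.
Define the nonnegative quantities
\[
x=q_1(A_1\cap A_1'),\qquad\xi=\sum_j(b_j-b_1)(A_j\cap A_1'),\qquad\zeta=\sum_{j:\,t_j>1}(t_j-1)z_j.
\]
Splitting $A_1'$ according to $A$ gives
\begin{equation}\label{eq:V}
V\le s_1+x+\sum_jz_j-\xi.
\end{equation}
Lemma~\ref{lem:compare} with $E=\{1\}$ gives, for every $u>0$ and every $k\ne1$,
\begin{gather}
\sum_{j:\,t_j\le u}z_j\le r_1-x+\sum_{j:\,t_j\le u}\Bigl(w_j-\frac{Mw_j'}{t_j}\Bigr),\label{eq:level}\\
t_k\ge\frac{1}{1+r_1/(1-d)}\ge0.49.\label{eq:tmin}
\end{gather}

\paragraph{The upper bound}
By \eqref{eq:budgets} and \eqref{eq:level} with $u=1$, the quantity $y=x+\sum_{j:\,t_j\le1}z_j$ is at most $r_1$.
We have $Mq_1'\ge t_jb_j$ for each $j\ne1$, and in particular $Mq_1'\ge0.49q_1$.
Integrating over $A_1'$ and using $r_1'\le1$,
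\[
M\ge0.49x+\sum_jt_jz_j\ge x+\sum_jz_j-0.51y+\zeta.
\]
Substituting into \eqref{eq:V} and using $s_1=w_1-r_1$, we get
\[
V\le w_1+M-0.49r_1-\zeta-\xi.
\]
Agent $1$ is unmarked in $(\lambda,A)$, so $M-w_1=g(M)-g(s_1)\le(M-w_1+r_1)/5$.
That is, $M-w_1\le r_1/4$.
Since $0.49-1/4-1/8>1/10$,
\begin{equation}\label{eq:slack}
2T-V\ge\frac{r_1}{10}+\zeta+\xi\ge0.
\end{equation}

\paragraph{The certificate}
Suppose that $V\ge2T-\delta$.
By \eqref{eq:slack}, $r_1\le10\delta$ and $\zeta,\xi\le\delta$.
We take $(\nu,C)=(\lambda,A)$ and $(\mu,B)=(\lambda',A')$ in Definition~\ref{def:cert}.
Condition (C1) holds, because $r_1\le\eta$ and $z_j\le b_1(A_j)+\xi\le r_j+\eta$.

It remains to find the candidates.
By \eqref{eq:V} and $x\le r_1$,
\[
\sum_jz_j\ge V-w_1\ge w_1-r_1/8-\delta\ge0.9.
\]
The agents with $t_j>t$ contribute at most $\zeta/(t-1)\le0.1$ to this sum.
Thus \eqref{eq:level} with $u=t$ gives
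\[
\sum_{j:\,t_j\le t}\Bigl(w_j-\frac{Mw_j'}{t_j}\Bigr)\ge0.8-r_1\ge\frac12.
\]
By \eqref{eq:budgets}, each summand is at most $w_j(1-1/t)\le11\delta$.
So at least $1/(22\delta)\ge40K$ summands are positive.
Let $G$ consist of $40K$ of the corresponding agents.

Each $k\in G$ satisfies $Mw_k'<tw_k$, so she is unmarked by \eqref{eq:budgets}.
Hence
\[
1\le g(s_k')=w_k'<tw_k/M\le t.
\]
This gives $w_k>M/t\ge M-11\delta$ and $s_k'\le\sqrt{10\delta/a}$.
Finally, $1-O(\delta)\le t_k\le t$ by \eqref{eq:tmin}.
Since $\delta=d\eta^2$, condition (C2) holds for small $d$.
\end{proof}

We can now finish the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fair}, only the incentive ratio remains.
Call the marks of agents $2,\ldots,n$ \emph{good} if, in the profile $f'$, agent $1$ has no certificate or her selected certificate is active.
This does not depend on her own mark, as she is not one of her own candidates.
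The certificate is selected before the marks are drawn, so its number of marked candidates is binomial with mean $2K$ and variance at most $2K$.
By Chebyshev's inequality, the marks are good with probability at least $1-2/K\ge1/2$.

If the marks are good, then agent $1$ has no certificate of level $\lambda_1'$ in $f'$.
This is trivial if she has no certificate.
Otherwise, let $\ell>0$ be the infimum of the levels of her certificates.
Lemma~\ref{lem:active}(a) and Step~1 give
\[
\lambda_1'\le(1-d+O(d^3))(1+d/2)\ell<\ell.
\]
By Lemma~\ref{lem:gap}, we conclude that $V\le2T-\delta$ when the marks are good, and $V\le2T$ always.
Both bounds hold for either value of her own mark.

Let $U$ and $U'$ be her expected true utilities on $f$ and $f'$, and let $\lambda^*$ be the MNW multipliers of $f$.
Lemma~\ref{lem:truth} and \eqref{eq:mnw} give
\[
U'\le\E\Bigl[\frac{2T-\delta\cdot\mathbf 1_{\text{good}}}{\lambda_1}\Bigr]\le2U-\frac{\delta}{2M\lambda_1^*}
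\qquad\text{and}\qquad U\le\frac{M}{(1-d)\lambda_1^*}.
\]
Therefore $U'/U\le2-\delta(1-d)/(2M^2)\le2-\delta/3$.
\end{proof}

\begin{corollary}\label{cor:ext}
Theorem~\ref{thm:main} holds with the same $\epsilon$ for homogeneous divisible items with additive linear valuations.
It also holds for cake cutting with arbitrary nonnegative integrable densities of positive integral, if bundles may be measurable sets.
\end{corollary}

\begin{proof}
For items, represent each item by an interval, run the SB mechanism, and convert lengths back into fractions.
Every report on the items is a piecewise constant density, so all guarantees carry over.

For integrable densities, note that piecewise constancy was used only in Theorem~\ref{thm:EG}.
For finitely many nonatomic finite measures, the set of vectors $(v_j(A_j))_{j\in N}$ over all measurable partitions $A$ is compact and convex \cite{DWW51}.
It therefore contains a positive vector $u$ maximizing $\sum_jw_j\log u_j$.
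Let $\lambda_j=w_j/u_j$.
By first-order optimality, a partition realizing $u$ maximizes $\sum_j\lambda_jv_j(A_j)$, so it assigns almost every point to a highest bidder.
This is Theorem~\ref{thm:EG} for integrable densities.
\end{proof}

\section{A Lower Bound for Randomized Mechanisms}

In this section, we show that randomization cannot bring the ratio close to $1$.
An envy-free and Pareto optimal allocation is proportional, so the next theorem covers every mechanism with such outcomes.

\begin{theorem}\label{thm:lower}
Every randomized mechanism that is ex post proportional and Pareto optimal has an incentive ratio of at least $3/2$, both in cake cutting and for homogeneous divisible items.
\end{theorem}

\begin{proof}
Split the cake into intervals $I_1,\ldots,I_n,Q$, on each of which all densities will be constant.
Agent $j$ has value $1$ for $I_j$, value $n$ for $Q$, and no value elsewhere.
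The utilities always sum to at most $2n$, so some agent, say agent $1$, has expected utility at most $2$.

For a small $\gamma>0$, let her report value $\gamma$ for $I_1$, value $1-\gamma$ for each other $I_j$, and value $n$ for $Q$.
Consider any proportional and Pareto optimal allocation for the new profile.
Agent $1$ receives $I_1$, which nobody else values.
Each agent $j\ne1$ has utility at least $1+1/n$, so she holds part of $Q$.
Then agent $1$ holds none of $I_j$: otherwise she could trade a small fraction $\theta$ of $I_j$ to agent $j$ for a part of $Q$ worth $(1-\gamma/2)\theta$, and both would gain.
Her reported proportional share is at least $2-1/n-\gamma$, so her part of $Q$ is worth at least $2-1/n-2\gamma$.
Her true utility is thus at least $3-1/n-2\gamma$ in every outcome.
Letting $\gamma\to0$ and $n\to\infty$ proves the bound.
\end{proof}

\section{Discussion and Future Directions}

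We have shown that the best incentive ratio of a randomized mechanism that is ex post envy-free and Pareto optimal lies in $[3/2,2-\epsilon]$ for an absolute constant $\epsilon>0$.
Thus the MNW mechanism is not optimal in this class.
We made no attempt to optimize $\epsilon$, and closing the gap will probably require a different construction.

Our proof does not give a deterministic mechanism.
The marks are needed for \eqref{eq:budgets}: an agent who becomes a donor after a manipulation already had a small budget before it.
It would be interesting to know whether randomness is necessary for additive valuations with equal entitlements.
Another question is whether a ratio below $2$ can be achieved in polynomial time with the same ex-post guarantees.

\begin{thebibliography}{BTWY23}

\bibitem[ALV26]{ALV26}
H.~Aziz, P.~Lederer, and J.~Vollen.
Approximate strategyproofness in approval-based budget division.
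arXiv:2605.11736, 2026.

\bibitem[BST23]{BST23}
X.~Bu, J.~Song, and B.~Tao.
On existence of truthful fair cake cutting mechanisms.
\emph{Artif. Intell.}, 319:103904, 2023.

\bibitem[BTWY23]{BTWY23}
X.~Bei, B.~Tao, J.~Wu, and M.~Yang.
The incentive guarantees behind Nash welfare in divisible resources allocation.
arXiv:2308.08903. Preliminary version in \emph{WINE}, 2023.

\bibitem[Bud11]{Bud11}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{J. Polit. Econ.}, 119(6):1061--1103, 2011.

\bibitem[CDT$^+$22]{CDT22}
N.~Chen, X.~Deng, B.~Tang, H.~R. Zhang, and J.~Zhang.
Incentive ratio: A game theoretical analysis of market equilibria.
\emph{Inf. Comput.}, 285:104875, 2022.

\bibitem[CDZ11]{CDZ11}
N.~Chen, X.~Deng, and J.~Zhang.
How profitable are strategic behaviors in a market?
In \emph{ESA}, pages 106--118, 2011.

\bibitem[CDZZ12]{CDZZ12}
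N.~Chen, X.~Deng, H.~Zhang, and J.~Zhang.
Incentive ratios of Fisher markets.
In \emph{ICALP}, pages 464--475, 2012.

\bibitem[CGG13]{CGG13}
R.~Cole, V.~Gkatzelis, and G.~Goel.
Mechanism design for fair division: Allocating divisible items without payments.
In \emph{EC}, pages 251--268, 2013.

\bibitem[CKSS22]{CKSS22}
V.~Conitzer, C.~Kroer, E.~Sodomka, and N.~E. Stier-Moses.
Multiplicative pacing equilibria in auction markets.
\emph{Oper. Res.}, 70(2), 2022. arXiv:1706.07151.

\bibitem[CLPP13]{CLPP13}
Y.~Chen, J.~K. Lai, D.~C. Parkes, and A.~D. Procaccia.
Truth, justice, and cake cutting.
\emph{Games Econ. Behav.}, 77(1):284--297, 2013.

\bibitem[DWW51]{DWW51}
A.~Dvoretzky, A.~Wald, and J.~Wolfowitz.
Relations among certain ranges of vector measures.
\emph{Pacific J. Math.}, 1(1):59--74, 1951.

\bibitem[EG59]{EG59}
E.~Eisenberg and D.~Gale.
Consensus of subjective probabilities: The pari-mutuel method.
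\emph{Ann. Math. Stat.}, 30(1):165--168, 1959.

\bibitem[HTYZ25]{HTYZ25}
H.~Huang, B.~Tao, M.~Yang, and S.~Zhou.
Incentive analysis of collusion in fair division.
arXiv:2510.01689, 2025.

\bibitem[MT10]{MT10}
E.~Mossel and O.~Tamuz.
Truthful fair division.
In \emph{SAGT}, pages 288--299, 2010.

\bibitem[SS19]{SS19}
E.~Segal-Halevi and B.~R. Sziklai.
Monotonicity and competitive equilibrium in cake-cutting.
\emph{Econ. Theory}, 68(2):363--401, 2019.

\bibitem[TY23]{TY23}
B.~Tao and M.~Yang.
Fair and almost truthful mechanisms for additive valuations and beyond.
arXiv:2306.15920, 2023.

\bibitem[Wel85]{Wel85}
D.~Weller.
Fair division of a measurable space.
\emph{J. Math. Econ.}, 14(1):5--17, 1985.

\bibitem[ZDOS10]{ZDOS10}
R.~Zivan, M.~Dud\'{\i}k, S.~Okamoto, and K.~P. Sycara.
Reducing untruthful manipulation in envy-free Pareto optimal resource allocation.
In \emph{IAT}, pages 391--398, 2010.

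\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:conflict}}\label{app:conflict}

In this proof, primes refer to the certificate for $i'$.
Note that $j\notin\{i,i'\}$.
Let $\beta=M-\hat w_j+\eta$.
Both $\hat w_j$ and $\hat w_j'$ are at least $M-\beta$, so $\hat r_j$ and $\hat r_j'$ are $O(\beta)$ by Lemma~\ref{lem:regular}(a).
For $l\notin\{i,i'\}$, both $\nu_l$ and $\nu_l'$ are within a factor $3$ of $\mu_l$ by Lemma~\ref{lem:regular}(b), and hence within a factor $9$ of each other.

We first show that $X=C_j\cap C_j'$ is valuable to agent $j$.
Suppose that $v_j(C_j)\ge v_j(C_j')$, so that $\hat b_j'(C_j)\ge M-\beta$.
Split $C_j$ according to $C'$.
By \eqref{eq:envy}, we have $\hat b_j'(C_i')\le\hat r_i'\le1$ and $\hat b_j'(C_{i'}')\le\hat r_{i'}'\le\eta$.
On $C_l'$ with $l\notin\{i,i',j\}$, we have $\hat b_j'\le\nu_l'f_l\le9\hat q_j$.
Hence
\[
\hat b_j'(X)\ge M-\beta-1-\eta-9\hat r_j=M-1-O(\beta).
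\]
If instead $v_j(C_j)<v_j(C_j')$, exchanging the two certificates in this argument gives $\hat b_j(X)\ge M-1-O(\beta)$.
In both cases, $\hat b_j'(X)\ge(M-1)/9-O(\beta)$.

Since $j$ is a candidate for $i'$, Lemma~\ref{lem:cert}(b) now gives
\[
\mu_{i'}'v_{i'}(X)\ge\frac{M-1}{9M}-O(\beta).
\]
On the other hand, $(\mu',B')$ and $(\nu,C)$ are regular priced allocations of profiles that agree outside $\{i\}$.
So $\mu_{i'}'\le3\nu_{i'}$ by Lemma~\ref{lem:regular}(b), and \eqref{eq:envy} gives
\[
\mu_{i'}'v_{i'}(X)\le3\hat b_{i'}(C_j)\le3\hat r_j=O(\beta).
\]
The two bounds imply $\beta\ge2c_0$ for some $c_0>0$ depending only on $M$.
Taking $d$ small enough that $\eta\le c_0$, we conclude that $M-\hat w_j\ge c_0$.
\qed

\end{document}
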